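# Minimax-Efficient LLM Evaluation from Preference Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Leaderboards for large language models (LLMs) report ranking scores estimated from pairwise preferences. Frauen et al. (2026) give a debiased estimator of *generalized average ranking scores (GARS)* and state that it is asymptotically efficient. However, its variance can be reduced when a prompt carries several dependent labels, and its rate conditions ask for more smoothness than root-$n$ inference needs. In this paper, we determine the exact local asymptotic minimax risk for GARS. (i) We construct estimators whose asymptotic covariance is never larger and can be smaller by an unbounded factor. Under a known labeling policy, this requires no additional rate condition. (ii) We prove that the best covariance attainable by *any* estimator is a step function of nuisance accuracy. The earlier covariance is the top step, the semiparametric efficiency bound is the bottom step, and there can be arbitrarily many steps in between. (iii) Over Hölder classes on $[0,1]^p$, we attain the optimal step while lowering the smoothness required of the preference probabilities from $p/2$ to $p/4$, and we show that this threshold is sharp.

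## 1 Introduction

Many LLM benchmarks ask a rater to choose between two responses to one prompt. The choices are aggregated into scores, and confidence intervals decide which models can be told apart. Since human labels are expensive, these intervals should be as short as validity allows.

Frauen et al. (2026) write ranking scores as $\theta=\mathbb E[F(\mu(X))]$, where $\mu(x)$ collects the preference probabilities for prompt $x$ and $F$ is known. This covers Borda, Bradley–Terry (BT), and rank centrality scores. Their main result (Theorem 5.1 there) states that their estimator, DMLRank, is asymptotically normal and efficient.

That result has three **limitations**.

***(i)*** The efficiency claim does not hold in general. Their model allows several dependent labels per prompt, and one label then carries information about others that were not collected. Section 6 gives a counterexample.

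***(ii)*** Using this information requires joint nuisance functions, which may be hard to learn. The classical efficiency bound does not say how much of the gain is attainable.

***(iii)*** The theorem needs $\mu$ to be estimated at rate $o(n^{-1/4})$. In dimension $p$, this means Hölder smoothness above $p/2$.

In this paper, we address all three. We describe the possible variance reduction through a finite list of control variates, each pairing a joint label probability with a joint selection probability. A control variate is usable if its two nuisance functions are jointly accurate enough. Otherwise, small oscillations of the two functions imitate a violation of the missing-at-random assumption, and no estimator can profit from it.

Our main **contributions** are: (i) a family of debiased estimators that contains and improves DMLRank (Theorem 4.1); (ii) the exact minimax risk with black-box nuisance estimates (Theorem 5.1); and (iii) the exact minimax risk over Hölder classes, down to sharp smoothness thresholds (Theorem 5.2 and Proposition 5.3).

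## 2 Related work

**LLM evaluation from preference data.** We use the model and estimand of Frauen et al. (2026). Later work studies low-rank score models (Li et al., 2026) and adaptively collected feedback (Sargent et al., 2026).

**Non-monotone missing data.** Variance reduction by projection goes back to Robins et al. (1994). Chaudhuri & Guilkey (2016) and Berrett (2024) derive efficiency bounds for non-monotone patterns, and Chen & Santos (2018) relate such gains to overidentification. Our bottom step is a bound of this classical kind. Our contribution is to determine when it is attainable and what replaces it otherwise.

**Robust efficiency.** Ritov & Bickel (1990) show that information bounds can be unattainable because root-$n$ estimation fails. Closest in spirit to our work are Young & Shah (2024). In semiparametric regression, they keep only influence functions whose nuisance functions are estimable and minimize variance within that class. Their hardness theorem concerns estimation of the nuisance functions. In contrast, our lower bound concerns the target, holds for all estimators, and has the exact constant.

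**Minimax functional estimation.** The black-box formulation is due to Balakrishnan et al. (2023). Jin & Syrgkanis (2025) and Gu et al. (2026) obtain sharp *rates* in such models, and Liu et al. (2026) study admissibility. The thresholds $p/4$ and $p/2$ appear for other functionals in Bickel & Ritov (1988), Birgé & Massart (1995), and Robins et al. (2009).

We borrow random-sign priors with unequal amplitudes from Robins et al. (2009). Our bias correction is a sample-split version of the higher-order influence functions of Robins et al. (2008) and Liu et al. (2017). For a single missing outcome, those works find one threshold, above which the classical bound is attained. To our knowledge, the intermediate minimax constants found here are new.

## 3 Problem setting

**Setting.** Let $\mathcal E$ be the set of ordered pairs of $K$ items. A context $X$ comes with one-hot labels $Y_e\in\{0,1\}^C$ for $e\in\mathcal E$ and a random set $S\subseteq\mathcal E$ of labeled pairs. We observe $n$ i.i.d. copies of $O=(X,Z)$, where $Z=(S,(Y_e)_{e\in S})$. Labels are missing at random: $Y\perp S\mid X$.

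With $\mu_e(x)=\mathbb E[Y_e\mid X=x]$, the target is
$$\theta=\mathbb E[F(\mu(X))]\in\mathbb R^d .$$
We write $J_e=\nabla_{\mu_e}F$ and usually omit the argument $X$.

**Nuisance functions.** For $U\subseteq\mathcal E$, put $S_U=\mathbf 1\{U\subseteq S\}$ and $\pi_U=\mathbb E[S_U\mid X]$.

A *label event* $a$ consists of a nonempty set $T_a\subseteq\mathcal E$ and a category $c_e\le C-1$ for each $e\in T_a$. Its order is $|a|=|T_a|$. Put
$$Y_a=\prod_{e\in T_a}Y_{e,c_e},\qquad m_a=\mathbb E[Y_a\mid X].$$
The vector $\eta=((m_a),(\pi_U))$ determines the conditional law $r(z\mid x)$ of $Z$. The $m_a$ of order one are free coordinates for $\mu$, and $G_a=\partial F/\partial m_a$ denotes the derivative in these coordinates.

**DMLRank.** The estimator of Frauen et al. (2026) has influence function $\phi_\emptyset=F(\mu)-\theta+\psi$, where
$$
\psi=\sum_{e\in\mathcal E}\frac{S_e}{\pi_e}J_e(\mu)(Y_e-\mu_e)
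=\sum_{|a|=1}\frac{S_{T_a}}{\pi_{T_a}}G_a(\mu)(Y_a-m_a).\tag{1}
$$
We denote its covariance by $\Sigma_\emptyset$.

**Research questions.**

1. **Variance reduction (→ Sec. 4).** When can $\Sigma_\emptyset$ be improved?
2. **Exact optimality (→ Sec. 5).** What is the best covariance for a given nuisance accuracy?
3. **Minimal conditions (→ Sec. 5).** When is root-$n$ inference possible at all?

## 4 Control variates for ranking scores

### 4.1 Motivation

**Why DMLRank can be inefficient.** Given $X$, a label has the same law in every selection pattern that reveals it. When patterns overlap, this restricts the observed-data distribution. The efficiency proof of Frauen et al. (2026) checks that $\phi_\emptyset$ is orthogonal to the selection scores. In a restricted model, this does not place $\phi_\emptyset$ in the tangent space.

### 4.2 Formulation

Let $\bar I=\{(a,U):T_a\subsetneq U\}$. Each index in $\bar I$ gives a conditionally centered control variate
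$$V_{a,U}=(\pi_{T_a}S_U-\pi_US_{T_a})(Y_a-m_a).\tag{2}$$
For $I\subseteq\bar I$, stack these into $V=(V_\iota)_{\iota\in I}$. Put $\Omega=\mathbb E[VV^\top\mid X]$ and $\Xi=\mathbb E[\psi V^\top\mid X]$. For $\lambda\ge0$, define
$$B_\lambda=\Xi(\Omega+\lambda\,\mathrm{Id})^+,\qquad \phi_{I,\lambda}=\phi_\emptyset-B_\lambda V,\qquad \Sigma_{I,\lambda}=\operatorname{Cov}(\phi_{I,\lambda}),$$
where $+$ denotes the pseudoinverse. We drop $\lambda$ when it is zero, so that
$$\Sigma_I=\Sigma_\emptyset-\mathbb E[\Xi\,\Omega^+\Xi^\top].\tag{3}$$
This matrix decreases as $I$ grows. Multiplying (1) by (2) and using $Y\perp S\mid X$ gives the columns of $\Xi$:
$$\Xi_{a,U}=\sum_{e\notin T_a}\frac{\pi_{T_a}\pi_{U\cup\{e\}}-\pi_U\pi_{T_a\cup\{e\}}}{\pi_e}\,J_e\operatorname{Cov}(Y_e,Y_a\mid X).\tag{4}$$

### 4.3 Estimation

Take cross-fitted estimates $\hat m_a,\hat\pi_U\in[0,1]$ and a cross-fitted conditional law $\hat r$. Form $\hat\psi$ and $\hat V$ from (1) and (2). Let $\hat\Omega$ and $\hat\Xi$ be the conditional means of $\hat V\hat V^\top$ and $\hat\psi\hat V^\top$ under $\hat r$. With $\hat B=\hat\Xi(\hat\Omega+\lambda_n\mathrm{Id})^+$, our estimator is
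$$\hat\theta_I=\frac1n\sum_{i=1}^n\big[F(\hat\mu)+\hat\psi-\hat B\hat V\big](O_i).\tag{5}$$
The choice $I=\emptyset$ gives DMLRank.

**Theorem 4.1 (Improved inference for GARS).** *Let $\lambda_n\in(0,1]$ converge to $\lambda\ge0$. Under Assumptions (A1)–(A4) of Appendix A.1,*
$$\sqrt n(\hat\theta_I-\theta)=\frac1{\sqrt n}\sum_{i=1}^n\phi_{I,\lambda}(O_i)+o_p(1)\rightsquigarrow\mathcal N_d(0,\Sigma_{I,\lambda}).$$
*The sample covariance of the summands in (5) is consistent for $\Sigma_{I,\lambda}$. Moreover, $\Sigma_I\preceq\Sigma_{I,\lambda}\preceq\Sigma_\emptyset$, and $\Sigma_{I,\lambda}=\Sigma_\emptyset$ if and only if $\Xi=0$ almost surely.*

*Proof.* See Appendix A.2. ∎

**Interpretation.** Assumptions (A1)–(A3) are the positivity, smoothness, and rate conditions used for DMLRank. Assumption (A4) asks for consistency and for a product rate for each control variate.

If the labeling policy is known, these products vanish. Consistent learners always exist for Euclidean contexts (Stone, 1977), so we may take $I=\bar I$ with no further assumption on the labels. By (4), there is no gain if labels are conditionally independent or if at most one pair is labeled per context.

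## 5 Minimax-efficient inference

### 5.1 Overview

We now ask whether any estimator can do better. Let $X$ have a density $f$ on $[0,1]^p$. Let $\mathcal S$ be a family of subsets of $\mathcal E$ that contains all singletons and is closed under taking subsets. Examples are all subsets, or all subsets up to a given size.

For $\alpha>0$, let $\mathcal P_\alpha$ consist of the missing-at-random laws with $S\in\mathcal S$ and
$$\alpha\le f\le1/\alpha,\qquad P(S=s\mid X)\ge\alpha\ \ \text{for all }s\in\mathcal S,\qquad P(Y=y\mid X)\ge\alpha\ \ \text{for all }y.$$
From now on, $\eta$ and $\bar I$ involve only sets in $\mathcal S$. We take $F$ to be three times continuously differentiable wherever all preference probabilities are positive. Borda, BT, and rank centrality scores have this property.

Fix a bounded Lipschitz loss $\ell:\mathbb R^d\to[0,\infty)$ with convex, symmetric sublevel sets. The minimax risk over a class $\mathcal Q$ is
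$$\mathfrak R_n(\mathcal Q)=\inf_{\hat\theta}\sup_{P\in\mathcal Q}\mathbb E_P\,\ell\big(\sqrt n(\hat\theta-\theta(P))\big).$$
We study two kinds of neighborhoods of a fixed law $P^0\in\mathcal P_{2\alpha}$.

**Black-box neighborhoods.** Here $\eta^0$ represents the output of given learners. Let $\mathcal B_n$ contain the laws $P\in\mathcal P_\alpha$ with $\|f-f^0\|_\infty\le1/\log n$ and
$$\|m_a-m_a^0\|_{L^2(P)}\le\varepsilon_{|a|},\qquad\|\pi_U-\pi_U^0\|_{L^2(P)}\le\delta_{|U|}.$$
The radii $\varepsilon_1\le\varepsilon_2\le\cdots$ and $0\le\delta_1\le\delta_2\le\cdots$ tend to zero with $n$, and $\sqrt n\,\varepsilon_1\to\infty$.

**Hölder neighborhoods.** Fix positive exponents $\beta_1\ge\beta_2\ge\cdots$ and $\gamma_1\ge\gamma_2\ge\cdots$. Let $\mathcal H$ contain the laws $P\in\mathcal P_\alpha$ with
$$\|m_a\|_{C^{\beta_{|a|}}}\le L,\qquad\|\pi_U\|_{C^{\gamma_{|U|}}}\le L.$$
The density $f$ need not be smooth. For $P^0$ with all these norms strictly below $L$, put
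$$\mathcal H_n=\{P\in\mathcal H:\|f-f^0\|_\infty+\|\eta-\eta^0\|_\infty\le1/\log n\}.$$

### 5.2 Main results

**Theorem 5.1 (Exact risk with black-box learners).** *Suppose that $\sqrt n\,\varepsilon_1\delta_1\to0$, and that either $\sqrt n\,\varepsilon_1^2\to0$ or $F$ is affine. Suppose that each $\sqrt n\,\varepsilon_t\delta_u$ with $t<u$ tends to $0$ or to $\infty$. Let*
$$I=\{(a,U)\in\bar I:\sqrt n\,\varepsilon_{|a|}\delta_{|U|}\to0\}.$$
*Then*
$$\lim_{n\to\infty}\mathfrak R_n(\mathcal B_n)=\mathbb E\,\ell\big(\mathcal N_d(0,\Sigma_I(P^0))\big).$$
*The limit is attained by $\hat\theta_I$ with $\hat\eta=\eta^0$, $\hat r=r^0$, and $\lambda_n=0$.*

**Theorem 5.2 (Exact risk under minimal smoothness).** *Suppose that $\beta_1+\gamma_1>p/2$, and that either $\beta_1>p/4$ or $F$ is affine. Let*
$$I=\{(a,U)\in\bar I:\beta_{|a|}+\gamma_{|U|}>p/2\}.$$

*(a) There is an estimator $\tilde\theta_I$ such that, uniformly over $P\in\mathcal H$,*
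$$\sqrt n(\tilde\theta_I-\theta)=\frac1{\sqrt n}\sum_{i=1}^n\phi_I(O_i)+o_p(1).$$
*Its asymptotic covariance $\Sigma_I(P)$ has a uniformly consistent estimator.*

*(b) If no sum $\beta_t+\gamma_u$ with $t<u$ equals $p/2$, then*
$$\lim_{n\to\infty}\mathfrak R_n(\mathcal H_n)=\mathbb E\,\ell\big(\mathcal N_d(0,\Sigma_I(P^0))\big).$$
*The estimator $\tilde\theta_I$ attains this limit without knowledge of $P^0$.*

*Proof of both theorems.* See Appendix A.3 for the upper bounds and Appendix A.4 for the lower bounds. ∎

The first-order conditions cannot be relaxed beyond their boundary cases. The next result adapts the rate lower bounds cited in Section 2 to GARS.

**Proposition 5.3 (Necessity).** *Consider $\mathcal B_n$ (respectively $\mathcal H_n$), and assume one of the following.*

- *(i) $\sqrt n\,\varepsilon_1\delta_1\to\infty$ (respectively $\beta_1+\gamma_1<p/2$), and some $G_a(\mu^0(X))$ is nonzero with positive probability.*
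- *(ii) $\sqrt n\,\varepsilon_1^2\to\infty$ (respectively $\beta_1<p/4$), and the Hessian of some component of $F$ at $\mu^0(X)$ is nonzero with positive probability.*

*Then no estimator is root-$n$ consistent uniformly over the class.*

*Proof.* See Appendix A.5. ∎

**Interpretation.** The minimax covariance moves through the finite family (3) as the nuisance functions become easier to learn.

The bottom step $\Sigma_{\bar I}$ is the semiparametric efficiency bound (Appendix A.4, Step 1). The top step $\Sigma_\emptyset$ applies when joint selection probabilities are poorly estimated, for instance when $\sqrt n\,\varepsilon_1\delta_2\to\infty$. In that regime, DMLRank is minimax optimal even if it is not semiparametrically efficient.

With rate-optimal Hölder learners, the rate conditions of DMLRank amount to $\beta_1>p/2$ and $\beta_1\gamma_1>p^2/4$. Theorem 5.2 replaces these by the strictly weaker conditions $\beta_1>p/4$ and $\beta_1+\gamma_1>p/2$.

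### 5.3 Implementation

**Stage 1: Nuisance estimation.** Choose $I$ from the assumed rates or exponents, and fit the nuisance functions with cross-fitting.

**Stage 2: Estimation and confidence intervals.** Compute (5). For Theorem 5.2, also subtract the bias estimate of Appendix A.3. In both cases, Wald intervals use the sample covariance of the summands in (5).

## 6 Examples

Both examples use Borda scores and binary labels that are independent of $X$. Pairs are selected independently with probability $\pi\in(0,1)$. The calculations are in Appendix A.6.

**Unbounded gain.** Let $K=2$. Let $s_1,s_2\in\{\pm1\}$ indicate whether item 1 wins in each of the two display orders. Suppose both signs are fair and have correlation $-\rho$, with $0<\rho<1$. This occurs when some raters choose by position. The variances for the score of item 1 are
$$\Sigma_\emptyset=\frac{1-\rho\pi}{8\pi},\qquad\Sigma_{\bar I}=\frac{1-\rho}{8\pi(1-\rho+\rho\pi)},\qquad\frac{\Sigma_\emptyset}{\Sigma_{\bar I}}=1+\frac{\rho^2\pi(1-\pi)}{1-\rho}.$$
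The ratio is about $3$ at $\pi=0.5$ and $\rho=0.9$, and it diverges as $\rho\to1$. This law satisfies the assumptions of Frauen et al. (2026), so it is a counterexample to their efficiency claim.

**Many steps.** For general $K$, choose disjoint blocks of pairs of sizes $2,\dots,K$, and put $s_e=2Y_{e,1}-1$. Give a block of size $b$ the law $2^{-b}(1+\rho\prod_es_e)$, with $0<\rho<1$. Blocks are independent, and any remaining labels are independent and fair.

For $I_q=\{(a,U)\in\bar I:|U|\le q\}$, we have
$$\operatorname{tr}\Sigma_{I_1}>\operatorname{tr}\Sigma_{I_2}>\dots>\operatorname{tr}\Sigma_{I_K}.$$
Now take $\beta_t=\beta$ and $\gamma_u=p/(4u)$. By Theorem 5.2, the minimax covariance is $\Sigma_{I_q}$ whenever
$$\frac p2-\frac p{4q}<\beta<\frac p2-\frac p{4(q+1)}.$$
At this single law, it therefore takes $K$ distinct values as $\beta$ varies, while the rate stays $n^{-1/2}$.

## 7 Discussion

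**Limitations and future work.** We do not determine the constant at the jumps, where $\beta_t+\gamma_u=p/2$ or $\sqrt n\,\varepsilon_t\delta_u$ has a finite positive limit. The optimal choice of $I$ requires knowledge of the rates or exponents. The lower bounds treat the joint selection law as otherwise unrestricted, so structural knowledge such as independent selection can permit further gains. Finally, $K$ is fixed, $\bar I$ can be exponentially large in $K$, and we have not studied finite-sample performance.

**Conclusion.** Dependent labels on a shared prompt can shorten leaderboard intervals. Our results give the attainable reduction exactly and provide estimators that achieve it.

## References

- Balakrishnan, S., Kennedy, E. H., and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.
- Berrett, T. B. (2024). Efficient estimation with incomplete data via generalised ANOVA decompositions. arXiv:2409.05729.
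- Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives. *Sankhyā A* 50.
- Birgé, L. and Massart, P. (1995). Estimation of integral functionals of a density. *Ann. Statist.* 23.
- Chaudhuri, S. and Guilkey, D. K. (2016). GMM with multiple missing variables. *J. Appl. Econometrics* 31.
- Chen, X. and Santos, A. (2018). Overidentification in regular models. *Econometrica* 86.
- Frauen, D., Deviyani, A., van der Schaar, M., and Feuerriegel, S. (2026). Nonparametric LLM evaluation from preference data. arXiv:2601.21816.
- Gu, Y., Yin, Q., Cai, T., and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.
- Jin, J. and Syrgkanis, V. (2025). Sharp structure-agnostic lower bounds for general linear functional estimation. arXiv:2512.17341.
- Li, J., Simchi-Levi, D., and Sun, W. W. (2026). LLM evaluation as tensor completion. arXiv:2604.05460.
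- Liu, L., Mukherjee, R., Newey, W. K., and Robins, J. M. (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.
- Liu, L., Mukherjee, R., and Robins, J. M. (2026). On the asymptotic inadmissibility of double machine learning estimators under structure-agnostic models. arXiv:2606.22391.
- Ritov, Y. and Bickel, P. J. (1990). Achieving information bounds in non and semiparametric models. *Ann. Statist.* 18.
- Robins, J. M., Rotnitzky, A., and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. *JASA* 89.
- Robins, J., Li, L., Tchetgen, E., and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:0805.3040.
- Robins, J., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.* 3.
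- Sargent, G., Sun, W. W., Zhang, Z., and Liu, Y. (2026). Prediction-powered LLM ranking with adaptively collected human feedback. arXiv:2611.13186.
- Stone, C. J. (1977). Consistent nonparametric regression. *Ann. Statist.* 5.
- Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* 10.
- van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer.
- Young, E. H. and Shah, R. D. (2024). ROSE random forests for robust semiparametric efficient estimation. arXiv:2410.03471.

## A Theoretical results

### A.1 Setup

For functions, $\|\cdot\|$ is the $L^2(P)$ norm and $\|g\|_a=\|S_{T_a}g(X)\|$. We write $|\cdot|$ for Euclidean and operator norms, and $M$ for constants that may change between lines. Estimation errors are $\tilde m_a=m_a-\hat m_a$, $\tilde\pi_U=\pi_U-\hat\pi_U$, and $\tilde\mu=\mu-\hat\mu$.

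**Assumptions for Theorem 4.1.** Cross-fitting uses a fixed number of folds of comparable size. On each fold:

- **(A1) Positivity.** All $\pi_e$ and $\hat\pi_e$ are bounded away from zero.
- **(A2) Smoothness.** $F$ has a bounded Lipschitz Jacobian on a convex set containing the ranges of $\mu$ and $\hat\mu$.
- **(A3) Rates.** $\|\tilde\mu\|^2+\sum_e\|\tilde\mu_e\|\|\tilde\pi_e\|=o_p(n^{-1/2})$.
- **(A4) Control variates.** Let $D_n=\|\hat r-r\|+\sum_a\|\tilde m_a\|_a+\sum_U\|\tilde\pi_U\|$, summing over the functions used in (5). Then $D_n=o_p(\lambda_n^2)$ and
$$\sum_{(a,U)\in I}\|\tilde m_a\|_a\big(\|\tilde\pi_U\|+\|\tilde\pi_{T_a}\|\big)=o_p(\lambda_nn^{-1/2}).$$

If (A4) holds for constant $\lambda_n$, it also holds for some sequence $\lambda_n\to0$.

**Lemma A.1 (Bias).** *For fixed nuisance estimates and bounded $\hat B$, the bias $R=\mathbb E[F(\hat\mu)+\hat\psi-\hat B\hat V]-\theta$ equals*
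$$
\begin{aligned}
R={}&\mathbb E\Big[F(\hat\mu)-F(\mu)+\sum_{|a|=1}G_a(\hat\mu)\tilde m_a\Big]
+\sum_{|a|=1}\mathbb E\Big[\frac{G_a(\hat\mu)}{\hat\pi_{T_a}}\tilde\pi_{T_a}\tilde m_a\Big]\\
&-\sum_{(a,U)\in I}\mathbb E\big[\hat B_{a,U}(\hat\pi_{T_a}\tilde\pi_U-\hat\pi_U\tilde\pi_{T_a})\tilde m_a\big].
\end{aligned}\tag{6}
$$
*Moreover, $|\hat\pi_T\tilde\pi_U-\hat\pi_U\tilde\pi_T|\le\pi_T(|\tilde\pi_U|+|\tilde\pi_T|)$ for $T\subseteq U$.*

*Proof.* Missingness at random gives $\mathbb E[S_U(Y_a-\hat m_a)\mid X]=\pi_U\tilde m_a$. Substitute this into the definitions of $\hat\psi$ and $\hat V$, and use
$$\hat\pi_T\pi_U-\hat\pi_U\pi_T=\hat\pi_T\tilde\pi_U-\hat\pi_U\tilde\pi_T=\pi_T\tilde\pi_U-\pi_U\tilde\pi_T.$$
The inequality follows from $\pi_U\le\pi_T$. ∎

**Lemma A.2 (Coordinates).** *In the setting of Section 5:*

- *(i) The monomials $S_U$ and $S_UY_a$, with $T_a\subseteq U\in\mathcal S$, form a basis for the functions of $Z$. Here $S_\emptyset=1$ is included.*
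- *(ii) On $\mathcal P_\alpha$, $B_0(x)$ is a bounded Lipschitz function of $\eta(x)$.*
- *(iii) Every sufficiently small uniform perturbation of $\eta^0$ is the nuisance vector of a law in $\mathcal P_\alpha$.*

*Proof.* (i) By inclusion–exclusion, $\mathbf 1\{S=s\}$ is a linear combination of the $S_U$ with $s\subseteq U\in\mathcal S$. Every function of $(Y_e)_{e\in s}$ is a combination of $1$ and the $Y_a$ with $T_a\subseteq s$. Hence the monomials span. Their number is $\sum_{U\in\mathcal S}C^{|U|}$, which is the number of values of $Z$.

(ii) For $T_a\subsetneq U$, the monomial $S_UY_a$ occurs in only one control variate, namely $V_{a,U}$. Its coefficient is $\pi_{T_a}\ge\alpha$. By (i) and $r\ge\alpha^2$, the matrix $\Omega$ is uniformly positive definite. Both $\Omega$ and $\Xi$ are bounded and Lipschitz in $\eta(x)$.

(iii) The $\pi_U$ with $\emptyset\ne U\in\mathcal S$ are affine coordinates for laws on $\mathcal S$. The $m_a$, over all label events, are affine coordinates for the law of $Y$. Keep those with $T_a\notin\mathcal S$ fixed, and use $P^0\in\mathcal P_{2\alpha}$. ∎

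### A.2 Proof of Theorem 4.1

**Step 1: Covariance comparison.** Condition on $X$. Let $\omega_i$ be the positive eigenvalues of $\Omega$, and let $\Pi_i$ be the projection of $\psi$ onto the corresponding principal component of $V$. The $\Pi_i$ are conditionally orthogonal. Also, $B_\lambda V=\sum_it_i\Pi_i$ with $t_i=\omega_i/(\omega_i+\lambda)\in(0,1]$. Therefore
$$\Sigma_{I,\lambda}=\Sigma_\emptyset-\mathbb E\sum_i(2t_i-t_i^2)\Pi_i\Pi_i^\top.$$
This proves the ordering. Equality with $\Sigma_\emptyset$ holds exactly when all $\Pi_i$ vanish, that is, when $\Xi=0$.

Since $\sum_i\mathbb E[|\Pi_i|^2\mid X]\le\mathbb E[|\psi|^2\mid X]$, dominated convergence gives $\|(B_{\lambda_n}-B_\lambda)V\|\to0$.

**Step 2: Convergence of the summands.** The errors $\|\hat\psi-\psi\|$ and $\|\hat V-V\|$ are $O(D_n)$. Hence so are $\|\hat\Omega-\Omega\|$ and $\|\hat\Xi-\Xi\|$. Both $\Omega$ and $\hat\Omega$ are positive semidefinite, so $|\hat B|\le M/\lambda_n$ and
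$$\|\hat B\hat V-B_{\lambda_n}V\|\le MD_n/\lambda_n^2=o_p(1).$$
Thus the summand in (5) converges in $L^2(P)$, in probability, to $\theta+\phi_{I,\lambda}$.

**Step 3: Asymptotic linearity.** Condition on the training folds. By Step 2 and Chebyshev's inequality, the held-out average of the summands equals $\theta+R$, plus the average of $\phi_{I,\lambda}$, plus $o_p(n^{-1/2})$.

By Lemma A.1, Taylor's theorem, and Cauchy–Schwarz, (A3) and (A4) give $R=o_p(n^{-1/2})$. Averaging over folds proves the expansion, and the central limit theorem gives normality. Step 2 and the law of large numbers give consistency of the sample covariance. ∎

### A.3 Upper bounds

**Upper bound in Theorem 5.1.** With $\hat\eta=\eta^0$, the estimator averages one fixed bounded function. By (6) and monotonicity of $\delta_u$, its bias is uniformly at most
$$M\Big(\varepsilon_1^2+\varepsilon_1\delta_1+\sum_{(a,U)\in I}\varepsilon_{|a|}\delta_{|U|}\Big),$$
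where the first term is absent for affine $F$. This is $o(n^{-1/2})$.

The observed-data laws in $\mathcal B_n$ converge uniformly to that of $P^0$ in total variation. Hence the covariance of the summand converges to $\Sigma_I(P^0)$. The Lindeberg theorem, applied along any sequence $P_n\in\mathcal B_n$, completes the proof. ∎

For Theorem 5.2, we estimate the bias (6) using the following lemma.

**Lemma A.3 (Bilinear terms).** *Let $\alpha\le f\le1/\alpha$, and let $\omega(x)$ be known and bounded. For $i=1,2$, let $A_i\ge0$ and $W_i$ be known bounded functions of $O$ with*
$$\mathbb E[A_i\mid X]=\rho_i\ge\alpha,\qquad\mathbb E[W_i\mid X]=\rho_ig_i.$$
*Suppose that $g_1,\ g_2,\ g_2/\rho_1,\ g_1/\rho_2$ have bounded Hölder norms of orders $s_1,\ s_2,\ s_1',\ s_2'$, and that*
$$s:=\min(s_1+s_2,\ s_1+s_1',\ s_2+s_2')>p/2.$$
*Then $\Lambda=\mathbb E[\omega g_1g_2]$ has an estimator with*
$$\sqrt n(\hat\Lambda-\Lambda)=O_p(\|g_1\|_\infty+\|g_2\|_\infty)+o_p(1),$$
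*uniformly under the stated bounds.*

*Proof.* By writing $\omega$ as a difference, we may assume $\omega\ge1$. Choose $\kappa>0$ with $(1-\kappa)s>p/2$. Cut $[0,1]^p$ into $k\asymp n^{1-\kappa}$ congruent cubes.

Let $z_j(x)$ list the monomials in the rescaled coordinates of cube $j$, up to a fixed degree exceeding all four exponents. Set $z_j=0$ outside that cube. With $A_0=1$, define
$$\Gamma_{ij}=k\,\mathbb E[\omega A_iz_jz_j^\top]\quad(i=0,1,2),\qquad b_{ij}=k\,\mathbb E[\omega W_iz_j]\quad(i=1,2).$$
The eigenvalues of $\Gamma_{ij}$ lie in $[1/M,M]$, and $|b_{ij}|\le M\|g_i\|_\infty$.

**Step 1: Approximation.** The function $\bar g_i=\sum_jz_j^\top\Gamma_{ij}^{-1}b_{ij}$ is the projection of $g_i$ onto piecewise polynomials in $L^2(\omega\rho_if)$. Put $d_i=g_i-\bar g_i$, so that $\|d_i\|\le Mk^{-s_i/p}$. Define
$$\bar\Lambda=\mathbb E[\omega\bar g_1\bar g_2]=\frac1k\sum_jb_{1j}^\top\Gamma_{1j}^{-1}\Gamma_{0j}\Gamma_{2j}^{-1}b_{2j}.$$
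Then
$$\Lambda-\bar\Lambda=\mathbb E[\omega\rho_1d_1\,(g_2/\rho_1)]+\mathbb E[\omega\rho_2d_2\,(g_1/\rho_2)]-\mathbb E[\omega d_1d_2].$$
By orthogonality, we may subtract a piecewise polynomial from $g_2/\rho_1$ and from $g_1/\rho_2$. Hence $|\Lambda-\bar\Lambda|\le Mk^{-s/p}=o(n^{-1/2})$.

**Step 2: Construction.** Fix an integer $q\ge3/\kappa$. Split the sample into $2q+2$ parts of comparable size.

From the first part, compute sample versions of $\Gamma_{1j}$ and $\Gamma_{2j}$, with pseudoinverses $H_{1j}$ and $H_{2j}$. The summands have size and variance $O(k)$. Bernstein's inequality and a union bound therefore give errors $O_p(\sqrt{k\log n/n})$, uniformly in $j$. With probability tending to one,
$$|\mathrm{Id}-\Gamma_{ij}H_{ij}|\le n^{-\kappa/3}\quad\text{and}\quad|H_{ij}|\le M\qquad\text{for all }i,j.$$
Condition on a first part with this property.

Using a separate part for each $i\in\{1,2\}$ and $1\le t<q$, compute sample versions $\hat\Gamma_{ij}^{(t)}$. Set
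$$\hat H_{ij}=H_{ij}\sum_{l=0}^{q-1}\prod_{t=1}^l\big(\mathrm{Id}-\hat\Gamma^{(t)}_{ij}H_{ij}\big).$$
Independence gives
$$\mathbb E\hat H_{ij}=\Gamma_{ij}^{-1}\{\mathrm{Id}-(\mathrm{Id}-\Gamma_{ij}H_{ij})^q\}=\Gamma_{ij}^{-1}+O(1/n).$$
Use the last three parts for $\hat b_{1j}$, $\hat b_{2j}$, and $\hat\Gamma_{0j}$. The estimator
$$\hat\Lambda=\frac1k\sum_j(\hat H_{1j}\hat b_{1j})^\top\hat\Gamma_{0j}\hat H_{2j}\hat b_{2j}$$
then has mean $\bar\Lambda+O(1/n)$.

**Step 3: Variance.** Put $\varrho^2=\|g_1\|_\infty^2+\|g_2\|_\infty^2+k/n$. Each sample matrix has second moment $O(1)$, and $\mathbb E|\hat b_{ij}|^2\le M\varrho^2$. The term for each cube is a finite sum of products of independent sample averages. Every product contains both $\hat b_{1j}$ and $\hat b_{2j}$.

Replace one observation by an independent copy. This changes one average in at most two cubes, by $O(k/n)$. The affected cubes are independent of the other parts, and at least one factor $\hat b_{ij}$ is unchanged. The mean squared change in $\hat\Lambda$ is therefore at most $M\varrho^2/n^2$. The Efron–Stein inequality gives $\operatorname{Var}\hat\Lambda\le M\varrho^2/n$. ∎

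**Proof of Theorem 5.2(a) and the upper bound in (b).**

**Step 1: Pilots.** On the training folds, regress $S_U$ on $X$. Regress $Y_a$ on $X$ among observations with $S_{T_a}=1$. The responses are bounded, and the design densities are bounded above and below.

For smoothness $s$, piecewise polynomial least squares with mesh $h$ has uniform bias $O(h^s)$. By Bernstein's inequality, its uniform stochastic error is $O_p(\sqrt{\log n/(nh^p)})$. Balancing these gives the usual sup-norm rate $(\log n/n)^{s/(2s+p)}$ (Stone, 1982), uniformly over $\mathcal H$.

Measure the distance to these fits by the largest coordinatewise sup-norm distance, each divided by its rate. From a countable dense set of nuisance vectors of laws in $\mathcal H$, choose $\hat\eta$ whose distance is within one of the infimum. By the triangle inequality, $\hat\eta$ has the same rates. It also satisfies the Hölder and positivity bounds. Let $\hat r$ be the conditional law determined by $\hat\eta$, and take $\lambda_n=0$.

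**Step 2: Bias correction.** The first term of (6) equals
$$-\frac12\sum_{|a|=|b|=1}\mathbb E[\partial_a\partial_bF(\hat\mu)\,\tilde m_a\tilde m_b]+O(\|\tilde\mu\|_\infty^3).$$
If $\beta_1>p/4$, then $3\beta_1/(2\beta_1+p)>1/2$, so the remainder is $o_p(n^{-1/2})$. For affine $F$, the whole term vanishes.

Given the training folds, every remaining term of (6) is bilinear with a known bounded weight. There are two types.

- *Terms $\mathbb E[\omega\tilde\pi_U\tilde m_a]$ with $T_a\subseteq U$.* Here $\beta_{|a|}+\gamma_{|U|}>p/2$, by the hypotheses and monotonicity of $\gamma_u$. Apply Lemma A.3 with $(A_1,W_1)=(1,\ S_U-\hat\pi_U)$ and $(A_2,W_2)=(S_U,\ S_U(Y_a-\hat m_a))$. Then $s=\beta_{|a|}+\gamma_{|U|}$.
- *Terms $\mathbb E[\omega\tilde m_a\tilde m_b]$ with $|a|=|b|=1$.* Use $(A_1,W_1)=(S_{T_a},\ S_{T_a}(Y_a-\hat m_a))$, and likewise for $b$. Then $s=\beta_1+\min(\beta_1,\gamma_1)>p/2$.

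On the held-out fold, we thus obtain $\hat R=R+o_p(n^{-1/2})$. Define $\tilde\theta_I$ by subtracting $\hat R$ from each fold's average in (5).

**Step 3: Conclusion.** By Lemma A.2(ii), the summands in (5) converge in sup norm to $\theta+\phi_I$. Step 3 of Appendix A.2 now gives the expansion and the covariance estimator, uniformly over $\mathcal H$. The functions $\phi_I$ are uniformly bounded, and $\Sigma_I(P)\to\Sigma_I(P^0)$ uniformly over $\mathcal H_n$. The Lindeberg theorem gives the upper bound in (b). ∎

### A.4 Lower bounds

We construct mixtures of missing-at-random laws that behave like a parametric model with score $\phi_I$. This works even when $\phi_I$ lies outside the tangent space.

Cut $[0,1]^p$ into $k$ congruent cubes $\mathcal X_j$, with $k/n\to\infty$. Let $\sigma_{\iota j}$ be independent fair signs, with $\iota$ in a fixed finite set $\mathcal J$.

**Lemma A.4 (Mixtures).** *Let $\tau$ range over a finite set containing $0$. Let $P_{\tau,\sigma}\in\mathcal P_\alpha$ have a context density that does not depend on $\sigma$, and nuisance vector*
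$$\eta_{\tau,\sigma}=\eta^0+n^{-1/2}u_\tau+\sum_{\iota\in\mathcal J}\sigma_{\iota j}(\xi_\iota+\zeta_{\iota,\tau})\qquad\text{on }\mathcal X_j.\tag{7}$$
*Assume that $u_\tau$ and $\xi_\iota$ are uniformly bounded, that $u_0=\zeta_{\iota,0}=0$, and that*
$$\|\zeta_{\iota,\tau}\|_\infty\big(\|\xi_\iota\|_\infty+\|\zeta_{\iota,\tau}\|_\infty\big)=O(n^{-1/2}).$$
*For the observed data, put $\mathbb Q_\tau=\mathbb E_\sigma P_{\tau,\sigma}^{\otimes n}$ and $\bar P_\tau=\mathbb E_\sigma P_{\tau,\sigma}$, and assume $\bar P_0=P^0$. Then, under $\mathbb Q_0$ and on an extended probability space, there are i.i.d. $O_i'\sim P^0$ with*
$$\log\frac{d\mathbb Q_\tau}{d\mathbb Q_0}=\sum_{i=1}^n\log\frac{d\bar P_\tau}{dP^0}(O_i')+o_p(1)\qquad\text{for all }\tau.$$

*Proof.* Given the contexts, observations in different cubes are independent under each $\mathbb Q_\tau$. A cube containing $N$ observations has conditional likelihood
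$$L_\tau=\mathbb E_\sigma\prod_{i=1}^Nr_{\tau,\sigma}(z_i\mid x_i).$$
The function $r$ is a polynomial of degree two in $\eta$. Substituting (7) therefore expands the product into at most $M^N$ terms.

The terms without a factor $u_\tau$ or $\zeta_{\iota,\tau}$ sum to $L_0$. Any other term with nonzero average contains either $n^{-1/2}u_\tau$, or some $\zeta_{\iota,\tau}$ together with a second factor carrying the sign $\sigma_{\iota j}$. Each such term is at most $M^Nn^{-1/2}$. Since $L_0\ge\alpha^{2N}$,
$$|L_\tau/L_0-1|\le M^Nn^{-1/2}.\tag{8}$$

Let $N_j$ count the contexts in cube $j$. Let $\Pi$ be the product of the ratios $L_\tau/L_0$ over cubes with $N_j\ge2$. Given the contexts, these ratios are independent with mean one under $\mathbb Q_0$. Hence
$$\mathbb E[(\Pi-1)^2\mid X_1,\dots,X_n]\le\exp\Big(\frac1n\sum_jM^{2N_j}\mathbf 1\{N_j\ge2\}\Big)-1.$$
Since $\mathbb P(N_j=N)\le(n/(\alpha k))^N/N!$, the exponent has mean $O(n/k)\to0$. Thus $\Pi\to1$ in probability.

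For observations that are alone in their cube, put $O_i'=O_i$. For the others, keep $X_i$ and redraw $Z_i'$ independently from $r^0(\cdot\mid X_i)$. Because $\bar P_0=P^0$, the $O_i'$ are i.i.d. from $P^0$.

Only $o_p(n)$ observations are redrawn. Their conditional likelihood ratios are conditionally independent, have mean one, and equal $1+O(n^{-1/2})$ by (8) with $N=1$. Their product also tends to one. All remaining factors in the two likelihood ratios agree. ∎

We use the following form of the local asymptotic minimax theorem (van der Vaart & Wellner, 1996, Theorem 3.11.5). Let $\Delta\sim\mathcal N_d(0,\Sigma)$. Suppose that, under $\mathbb Q_0$, the process $\log(d\mathbb Q_\tau/d\mathbb Q_0)$ converges in finite-dimensional distributions to $\tau^\top\Delta-\frac12\tau^\top\Sigma\tau$. Suppose also that $\sqrt n(\vartheta_n(\tau)-\vartheta_n(0))\to\Sigma\tau$. Then every estimator sequence satisfies
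$$\sup_{\mathcal T\text{ finite}}\liminf_n\max_{\tau\in\mathcal T}\mathbb E_{\mathbb Q_\tau}\ell\big(\sqrt n(\hat\theta-\vartheta_n(\tau))\big)\ge\mathbb E\,\ell(\Delta).\tag{9}$$
If $\Sigma$ is singular, we restrict $\tau$ to its range.

**Proof of the lower bounds in Theorems 5.1 and 5.2.** Population quantities are evaluated at $P^0$ unless indicated otherwise.

**Step 1: Moments of the desired score.** Put $\psi_I=\psi-B_0V$. This function is bounded and satisfies $\mathbb E[\psi_I\mid X,S]=0$. Define the bounded functions
$$v_a=\frac{\mathbb E[\psi_IS_{T_a}Y_a\mid X]}{\pi_{T_a}},\qquad w_{a,U}=\frac{\mathbb E[\psi_IV_{a,U}\mid X]}{\pi_{T_a}},$$
with $w_{a,T_a}=0$. By (2), for $T_a\subseteq U$,
$$\mathbb E[\psi_IS_U\mid X]=0,\qquad\mathbb E[\psi_IS_UY_a\mid X]=\pi_Uv_a+w_{a,U}.\tag{10}$$
The normal equations for the projection give $w_\iota=0$ for $\iota\in I$. Together with (1), they also give
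$$\sum_{|a|=1}G_av_a^\top=\mathbb E[\psi\psi_I^\top\mid X]=\mathbb E[\psi_I\psi_I^\top\mid X].\tag{11}$$

When $I=\bar I$, all $w_\iota$ vanish. By (10) and Lemma A.2(i), the path with nuisance functions $m_a+t\tau^\top v_a$ and density $f\{1+t\tau^\top(F(\mu)-\theta)\}$ then has score $\tau^\top\phi_{\bar I}$. Also, $\phi_{\bar I}$ is a gradient, because (6) is of second order. Hence $\phi_{\bar I}$ is the efficient influence function.

**Step 2: Construction.** In the black-box case, take $k\asymp n^2$. In the Hölder case, take $k\asymp n^{1+\kappa}$ and $h=k^{-1/p}$, and define
$$\varepsilon_t=h^{\beta_t+\kappa},\qquad\delta_u=h^{\gamma_u+\kappa}.$$
Choose $\kappa>0$ so small that $\sqrt n\,\varepsilon_t\delta_u\to\infty$ whenever $\beta_t+\gamma_u<p/2$.

Let $\mathcal J=\bar I\setminus I$. In both cases, every $\iota=(a,U)\in\mathcal J$ satisfies
$$\nu_\iota:=\sqrt n\,\varepsilon_{|a|}\delta_{|U|}\to\infty.$$

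Choose uniformly bounded smooth functions $v_{a,n}\to v_a$ and $w_{\iota,n}\to w_\iota$ in $L^2$, with $w_{\iota,n}=0$ for $\iota\notin\mathcal J$. Choose smooth bumps with values in $[0,1]$, compact support in $(0,1)^p$, and integrals tending to one. Let $\chi_n$ consist of a rescaled copy of the $n$th bump in every cube. In the Hölder case, let these sequences converge slowly enough that their derivatives up to order $\lceil\max(\beta_1,\gamma_1)\rceil$, before rescaling, are $O(\log n)$.

For $\tau\in\mathbb R^d$, set
$$f_\tau=f^0\{1+n^{-1/2}\tau^\top(F(\mu^0)-\theta^0)\}.$$
In (7), let $u_\tau$ have $m_a$-coordinate $\tau^\top v_{a,n}$ and zero $\pi$-coordinates.

For $\iota=(a,U)\in\mathcal J$, consider the two coordinates $m_a$ and $\pi_U$. Let $\mathbf e_\iota^+$ be the unit vector of the one with the larger radius, breaking ties arbitrarily. Let $\mathbf e_\iota^-$ be that of the other. Put
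$$
\begin{aligned}
\xi_\iota&=\max(\varepsilon_{|a|},\delta_{|U|})\,\nu_\iota^{-1/3}\,\chi_n\,\mathbf e_\iota^+,\\
\zeta_{\iota,\tau}&=\min(\varepsilon_{|a|},\delta_{|U|})\,\nu_\iota^{-2/3}\,\chi_n\,(\tau^\top w_{\iota,n})\,\mathbf e_\iota^-.
\end{aligned}
$$
The two scalar prefactors have product $n^{-1/2}$, and $\|\zeta_{\iota,\tau}\|_\infty^2=o(n^{-1/2})$.

Each coordinate is perturbed uniformly by $o(1)$ times its radius. In the Hölder case, the perturbation has Hölder norm $O(h^\kappa\log^2n+n^{-1/2}\log n)=o(1)$, and its sup norm is polynomially small. By Lemma A.2(iii), for fixed $\tau$ and large $n$, all the laws $P_{\tau,\sigma}$ lie in $\mathcal B_n$ or $\mathcal H_n$, respectively.

**Step 3: Local asymptotic normality.** The coordinates $\pi_U$ and $m_a$ can share only the sign with index $(a,U)$. Averaging the perturbed coordinates over the signs therefore gives
$$\mathbb E_\sigma\pi_U=\pi_U^0,\qquad\mathbb E_\sigma[\pi_Um_a]=\pi_U^0m_a^0+n^{-1/2}\tau^\top(\pi_U^0v_{a,n}+\chi_n^2w_{a,U,n}).$$
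By Lemma A.2(i), these moments determine the averaged conditional law through a fixed linear isomorphism. Comparing them with (10), we obtain
$$\mathbb E_\sigma r_{\tau,\sigma}=r^0(1+n^{-1/2}\tau^\top\psi_n),$$
where $\psi_n$ is uniformly bounded, conditionally centered, and converges to $\psi_I$ in $L^2(P^0)$. In particular, $\bar P_0=P^0$.

Lemma A.4 and a Taylor expansion of the logarithm now give
$$\log\frac{d\mathbb Q_\tau}{d\mathbb Q_0}=\frac1{\sqrt n}\sum_{i=1}^n\tau^\top\phi_I(O_i')-\frac12\tau^\top\Sigma_I\tau+o_p(1).$$

**Step 4: The target.** The vector $\theta(P_{\tau,\sigma})$ is a sum of $k$ independent terms of size $O(1/k)$. With $\vartheta_n(\tau)=\mathbb E_\sigma\theta(P_{\tau,\sigma})$, it follows that
$$\mathbb E_\sigma|\theta(P_{\tau,\sigma})-\vartheta_n(\tau)|^2=O(1/k)=o(1/n).\tag{12}$$

Expand $F(\mu_{\tau,\sigma})$ around $\mu_{0,\sigma}$. The quadratic remainder is uniformly $o(n^{-1/2})$. If $\zeta_{\iota,\tau}$ acts on $\mu$, then $\xi_\iota$ acts on a selection probability, so $\sigma_{\iota j}$ does not occur in $\mu_{0,\sigma}$. The terms linear in $\zeta_{\iota,\tau}$ therefore average to zero.

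Since $\mu_{0,\sigma}\to\mu^0$ uniformly, (11) yields
$$\sqrt n\big(\vartheta_n(\tau)-\vartheta_n(0)\big)\to\Big(\operatorname{Cov}F(\mu^0)+\mathbb E\sum_{|a|=1}G_av_a^\top\Big)\tau=\Sigma_I\tau.$$

**Step 5: Conclusion.** For each fixed $\tau$ and large $n$, the worst-case risk is at least the risk averaged over $\sigma$. Because $\ell$ is Lipschitz, (12) lets us replace $\theta(P_{\tau,\sigma})$ by $\vartheta_n(\tau)$ at cost $o(1)$. Now apply (9) with $\Sigma=\Sigma_I(P^0)$. ∎

### A.5 Proof of Proposition 5.3

We take $\tau$ scalar and keep $f=f^0$.

**Case (i).** Choose an order-one event $a$ and a component $i$ such that $v_a:=G_{a,i}(\mu^0)$ is not almost surely zero. Set all other $v_b$ to zero. Let $\mathcal J=\{(a,U):T_a\subseteq U\in\mathcal S\}$ and $w_{a,U}=-\pi_U^0v_a$.

By monotonicity, all $\nu_\iota$ diverge, so the construction of Appendix A.4 applies. Step 3 there now gives $\psi_n\to0$ in $L^2$. Step 4 gives
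$$\sqrt n\big(\vartheta_{n,i}(\tau)-\vartheta_{n,i}(0)\big)\to\tau\,\mathbb E[v_a^2].$$

**Case (ii).** Choose a component $i$ and a smooth vector field $g$ in the order-one coordinates with
$$H:=\mathbb E[g^\top\nabla^2F_i(\mu^0)g]\ne0.$$
A bounded measurable field with this property exists by hypothesis, and smooth approximation preserves the property. In the Hölder case, choose $\kappa$ so small that $\sqrt n\,\varepsilon_1^2\to\infty$.

Use one sign per cube, with $u_\tau=\xi=0$ and $\zeta_\tau=\tau n^{-1/4}\chi_ng$. Since $n^{-1/4}=o(\varepsilon_1)$, these laws eventually lie in the class. The law $r$ is affine in the $m_a$, so $\bar P_\tau=P^0$. Taylor's theorem gives
$$\sqrt n\big(\vartheta_{n,i}(\tau)-\vartheta_{n,i}(0)\big)\to\tau^2H/2.$$

**Conclusion.** In both cases, Lemma A.4 gives $d\mathbb Q_\tau/d\mathbb Q_0\to1$ in probability. Hence the total variation distance between $\mathbb Q_\tau$ and $\mathbb Q_0$ tends to zero. The targets concentrate as in (12), and $\tau$ can be arbitrarily large. The two-point testing bound gives, for every $M$,
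$$\liminf_n\inf_{\hat\theta}\sup_PP\big(\sqrt n\,|\hat\theta-\theta(P)|>M\big)\ge\tfrac12.\qquad∎$$

### A.6 Calculations for Section 6

**Unbounded gain.** For the score of item 1, $\psi=(S_1s_1+S_2s_2)/(4\pi)$. Hence $\mathbb E\psi^2=(1-\rho\pi)/(8\pi)$.

The two control variates are multiples of $S_1(S_2-\pi)s_1$ and $S_2(S_1-\pi)s_2$. By symmetry, it suffices to project onto the sum $W$ of these two expressions. Direct calculation gives
$$\mathbb E[\psi W]=-\tfrac12\rho\pi(1-\pi),\qquad\mathbb EW^2=2\pi^2(1-\pi)(1-\rho+\rho\pi).$$
Subtracting $(\mathbb E[\psi W])^2/\mathbb EW^2$ from $\mathbb E\psi^2$ gives the stated value of $\Sigma_{\bar I}$.

**Many steps.** The blocks fit because $2+\dots+K\le K(K-1)$. Treat each remaining pair as a block of size one, and write $\psi=\sum_D\psi_D$ as a sum over blocks $D$.

By independence, the conditional mean of $V_{a,U}$ given the selections and labels in $D$ is zero or a multiple of $V_{a|_D,\,U\cap D}$. Here $a|_D$ is the restriction of $a$ to $D$. Hence the projection of $\psi_D$ onto the control variates in $I_q$ uses only those with $U\subseteq D$. The variance reductions therefore add over blocks.

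Under independent selection, (4) becomes
$$\Xi_{a,U}=\pi_{T_a}\pi_U\,\frac{1-\pi}{\pi}\sum_{e\in U\setminus T_a}J_e\operatorname{Cov}(Y_e,Y_a).$$
The labels in any proper subset of a block are independent, so this vanishes for $U\subsetneq D$.

For $U=D$ and $T_a=D\setminus\{e\}$, we have $\operatorname{Cov}(Y_{e,1},Y_a)=\rho\,2^{-|D|}\ne0$. The Borda derivative is also nonzero, so $\Xi_{a,D}\ne0$. A block of size $b\ge2$ thus contributes no reduction for $q<b$ and a fixed positive reduction for $q\ge b$. This proves the strict inequalities. ∎
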